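# Qualitative Decision Making With Conditioning: Complete, weakly independent criteria are refined by expected utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic and pessimistic possibilistic utilities are known to be refined by expected utilities. We show that this is a general law. We consider totally ordered uncertainty calculi in which degrees are aggregated by max and conditioning is possible, such as possibility theory and κ-rankings. Under reduction of lotteries, every total preorder satisfying weak independence is refined by an expected utility valued in an ordered field, which may contain infinitesimals. No continuity axiom is used, and the probabilities do not depend on the criterion. For a finite min-based scale, finitely many consequences and lotteries of bounded size, we give explicit real probabilities and utilities. Finally, we show that the result fails in every totally ordered calculus with conditioning whose sum is not max, including probability itself. It also fails for leximin sequences of possibility degrees, which lack conditioning.

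## 1 INTRODUCTION

Qualitative decision theory ranks uncertain alternatives when numerical probabilities and utilities are not available. Its best known criteria are the optimistic and pessimistic utilities (Dubois et al. (2001)) and the binary possibilistic utility (PU) of Giang and Shenoy (2001). They satisfy weak independence, the form of dynamic consistency on which dynamic programming relies (Weng (2005); Fargier et al. (2011)). They also suffer from the drowning effect: improving one branch of a lottery often leaves its value unchanged.

Fargier and Sabbadin (2005) removed this effect for optimistic and pessimistic utilities, and found that the refined criteria are expected utilities (EU) with widely spaced weights. Ben Amor et al. (2019) carried these two refinements over to decision trees. Weng (2005) refined PU by replacing possibility degrees with sequences of degrees. He closed with two questions on his criterion: whether it can be computed as an EU, and whether it is dynamically consistent.

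These works treat one criterion at a time, and the general representation theorems do not explain why EU keeps reappearing. That of Hausner (1954) needs strict independence, which excludes drowning. That of Weng (2006) covers many uncertainty calculi but needs continuity, which natural criteria such as the uninorms of Fargier and Guillaume (2020) can violate. Wilson (1995), Giang and Shenoy (2000) and Lehmann (2001) relate particular qualitative criteria to expectations with infinitesimals. On the scale $\{0,1\}$, weakly independent criteria correspond to the monotone semilattice operations described by Devillet and Teheux (2018).

We ask whether a complete and dynamically consistent qualitative criterion can be anything other than a coarsened EU. For totally ordered calculi with conditioning, and under reduction of lotteries, it cannot (Theorem 1). Every such criterion can therefore be freed from drowning, and optimized in decision trees, by ordinary stochastic backward induction. Among totally ordered calculi with conditioning, this property characterizes those whose sum is max (Theorem 3). Thus weak independence forces an EU refinement for possibilistic lotteries, although it does not for probabilistic ones.

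Section 2 gives the framework. In Section 3 we turn degrees into probabilities, and in Section 4 we prove the representation theorem. Section 5 makes it explicit over the real numbers for finite min-based scales. Section 6 presents the two negative results, and Section 7 concludes.

## 2 FRAMEWORK

Following Weng (2006), uncertainty is measured in a commutative semiring $(V,\oplus,\otimes,0,1)$ with $0\neq1$. We call it a *calculus* if it satisfies two conditions:

$(V1)$ (Comparability) The relation defined by $\lambda\le\mu\iff\exists\nu,\ \mu=\lambda\oplus\nu$ is a total order.

$(V2)$ (Conditioning) For all $\lambda,\mu$ there are $\alpha,\beta$ such that $\alpha\oplus\beta=1$, $\lambda=(\lambda\oplus\mu)\otimes\alpha$ and $\mu=(\lambda\oplus\mu)\otimes\beta$.

Condition $(V2)$ is condition $E_2$ of Weng (2006). Both operations are monotone for $\le$. A *degree* is an element $\lambda\le1$.

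A calculus is *qualitative* if $1\oplus1=1$. Then $\oplus$ is max, and $(V2)$ says that $\lambda\le\mu$ implies $\lambda=\mu\otimes\nu$ for some degree $\nu$. Examples are min-based possibility on any bounded chain, possibility on $[0,1]$ with any continuous triangular norm, and the κ-rankings of Spohn (1988). Probability, with $V=\mathbb R_+$, is a calculus that is not qualitative.

Let $X$ be a set of consequences. Lotteries are finite trees. Each $x\in X$ is a lottery, and so is $[\lambda_1/\pi_1,\dots,\lambda_m/\pi_m]$ when the $\pi_i$ are lotteries and $\bigoplus_i\lambda_i=1$. The *reduction* $r_\pi:X\to V$ is the indicator of $x$ if $\pi=x$. Otherwise it is given by
$$r_{[\lambda_1/\pi_1,\dots,\lambda_m/\pi_m]}(x)=\bigoplus_{i=1}^m\lambda_i\otimes r_{\pi_i}(x).$$

A criterion is a relation $\succsim$ over lotteries, with strict part $\succ$ and symmetric part $\sim$. We keep the labels of Weng (2005) for the axioms, in which $\lambda\oplus\mu=1$:

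$(R)$ (Reduction of lotteries) $r_\pi=r_{\pi'}\Rightarrow\pi\sim\pi'$.

$(C1)$ (Total preorder) $\succsim$ is complete and transitive.

$(B3)$ (Substitutability) $\pi_1\sim\pi_2\Rightarrow[\lambda/\pi_1,\mu/\pi]\sim[\lambda/\pi_2,\mu/\pi]$.

$(C3)$ (Weak independence) $\pi_1\succsim\pi_2\Rightarrow[\lambda/\pi_1,\mu/\pi]\succsim[\lambda/\pi_2,\mu/\pi]$.

Axiom $(B3)$ allows a lottery to be evaluated recursively. Axiom $(C3)$, which implies it, allows a strategy to be optimized recursively.

An *encoding* is a strictly increasing map $\chi$ from degrees to an ordered field, with $\chi(0)=0$ and $\chi(1)=1$. At a node with degrees $\lambda_1,\dots,\lambda_m$, we give branch $i$ the probability $\chi(\lambda_i)/\sum_j\chi(\lambda_j)$. Each lottery $\pi$ then induces a probability distribution $P_\pi$ on $X$. For a utility assignment $u$, let
$$EU(\pi)=\sum_x P_\pi(x)\,u(x).$$
We say that $EU$ *refines* $\succsim$ if
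$$\pi\succ\pi'\ \Rightarrow\ EU(\pi)>EU(\pi').$$
Under $(C1)$, this means that the rank of a lottery for $\succsim$ is a nondecreasing function of its EU. Note that $EU$ is free of drowning: it strictly increases when a sublottery reached through nonzero degrees is replaced by a strictly preferred one.

**Example 1** *Let $V=\{0,1\}$ and $x_0\prec x_1\prec x_2$. A lottery is worth $x_0$ if $x_0$ is possible, and is worth its best possible consequence otherwise. This uninorm criterion satisfies $(R)$, $(C1)$ and $(C3)$. It is not continuous, as no lottery over $x_0$ and $x_2$ is equivalent to $x_1$. It is refined by $u=(-\Omega,0,1)$, where $\Omega$ exceeds every integer.*

*No real $u$ works for all lotteries. Indeed, let $\pi_0=x_0$ and $\pi_{j+1}=[1/x_2,1/\pi_j]$. Then $\pi_j\prec x_1$ for all $j$, whereas $EU(\pi_j)$ would tend to $u(x_2)>u(x_1)$.*

## 3 FROM DEGREES TO PROBABILITIES

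For nonnegative elements of an ordered field, we write $a\asymp b$ if $a\le Nb$ and $b\le Na$ for some positive integer $N$. For vectors, $\asymp$ is read coordinatewise. A positive element is *infinitesimal* if it is less than $1/N$ for every positive integer $N$.

The first lemma shows that finitely many degrees of a qualitative calculus can always be read as orders of magnitude of probabilities. Its proof uses a Euclidean algorithm on lattice bases, a device familiar from resolution of singularities (Zariski (1940); Goward (2005)).

**Lemma 1** *Let $V$ be a qualitative calculus and let $0<\lambda_1<\dots<\lambda_k<1$ be degrees. There are an order on the field $K=\mathbb Q(t_1,\dots,t_k)$, with $0<t_1<\dots<t_k<1$, and a map $\varphi$ from the unit interval of $K$ to $V$ such that:*

1. *$\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(t_i)=\lambda_i$;*
2. *$\varphi(ab)=\varphi(a)\otimes\varphi(b)$, and $\varphi(a+b)=\varphi(a)\oplus\varphi(b)$ when $a+b\le1$;*
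3. *$a\asymp b$ implies $\varphi(a)=\varphi(b)$.*

*Moreover, with $\chi(\lambda_i)=t_i$, we have $\varphi(P_\pi(x))=r_\pi(x)$ for every lottery $\pi$ whose branches carry degrees in $\{0,\lambda_1,\dots,\lambda_k,1\}$.*

**Proof.** We maintain a basis $b_1,\dots,b_k$ of $\mathbb Z^k$ and a homomorphism $h$ from the additive monoid it generates to the multiplicative monoid of degrees. We start with the standard basis and $h(b_i)=\lambda_i$.

A *move* on a pair of distinct indices is defined as follows. Name them $i,j$ so that $h(b_i)\le h(b_j)$. By $(V2)$, $h(b_i)=h(b_j)\otimes\nu$ for a degree $\nu$. Replace $b_i$ by $b_i-b_j$ and give this vector the value $\nu$. The monoid grows and the new $h$ extends the old one. For a fixed $v\in\mathbb Z^k$, the move replaces one of the two coordinates concerned by their sum.

Finitely many moves bring $v$ or $-v$ into the monoid. Indeed, suppose that $v$ has coordinates of both signs, and fix a coordinate $c$ of greatest absolute value $L$. Make moves on $c$ and a coordinate of the opposite sign, until $c$ is replaced or no such coordinate remains. Each new coordinate has absolute value less than $L$, and is zero or has the sign of $c$. Hence this takes at most $k$ moves. If $c$ is replaced, fewer coordinates have absolute value $L$. We conclude by induction on $L$ and on the number of coordinates attaining it.

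Treat all vectors of $\mathbb Z^k$ in turn, and let $M$ be the union of the successive monoids. Then $M\cup-M=\mathbb Z^k$, $M\cap-M=\{0\}$, and $h$ is defined on $M$. Thus $M$ is the set of nonnegative elements for a total group order on $\mathbb Z^k$. The map $h$ is nonincreasing, since $h(v+w)=h(v)\otimes h(w)\le h(v)$.

Write $t^v=\prod_i t_i^{v_i}$. The leading term of a nonzero polynomial is its term of least exponent, and that of a fraction is the quotient of the leading terms. If $a$ has leading term $c\,t^v$, set $\operatorname{val}(a)=v$ and declare $a$ positive when $c>0$. This orders the field $K$. For positive $a,b$,
$$\operatorname{val}(ab)=\operatorname{val}(a)+\operatorname{val}(b),\qquad \operatorname{val}(a+b)=\min(\operatorname{val}(a),\operatorname{val}(b)),$$
and $a\asymp b$ if and only if $\operatorname{val}(a)=\operatorname{val}(b)$. In particular $\operatorname{val}(a)\in M$ when $0<a\le1$. Setting $\varphi(a)=h(\operatorname{val}(a))$ and $\varphi(0)=0$ gives properties 1 to 3. The $t_i$ lie strictly between $0$ and $1$, and they are increasing because $\varphi$ is nondecreasing.

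Finally, each node of a lottery has a branch of degree $1$. The sum $S$ of its encoded degrees thus satisfies $S\asymp1$, so that $\varphi(\chi(\lambda)/S)=\lambda$ for each of its branches. The last claim follows from property 2 by induction on the tree. ■

**Example 2** *For a finite min-based scale, we may order $\mathbb Z^k$ lexicographically and set $h(v)=\lambda_i$, where $i$ is the first index with $v_i\ne0$. If a consequence has binary utility $\langle\lambda,\mu\rangle$, give it the utility $\chi(\lambda)/(\chi(\lambda)+\chi(\mu))$. Lemma 1 then yields*
$$PU(\pi)=\langle\varphi(EU(\pi)),\ \varphi(1-EU(\pi))\rangle,$$
*so that $EU$ refines PU.*

In this example $u$ is read from the continuity axiom, which equates each consequence with a lottery over the best and the worst ones. For a general criterion no such lottery exists, and $u$ has to be built in another way.

## 4 A REPRESENTATION WITHOUT CONTINUITY

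For the three lemmas of this section, $V$ is a qualitative calculus and $\succsim$ satisfies $(R)$, $(C1)$ and $(C3)$. We fix $K$ and $\varphi$ with the properties of Lemma 1, and a finite set $Y\subseteq X$.

A *weighting* is a nonzero vector $y\in K^Y$ with nonnegative coordinates. Its *mass* $|y|$ is the sum of these coordinates. A consequence is identified with its unit vector. We compare weightings through the lotteries $[\varphi(y(x)/|y|)/x]_{x\in Y}$. Hence positive multiples of a weighting are equivalent. Moreover the lottery of $P_\pi$ is equivalent to $\pi$, for any $\pi$ over $Y$ covered by Lemma 1. Three properties will be used:

$(P1)$ If $|y|=|y'|$ and $y\succsim y'$, then $y+z\succsim y'+z$ for all $z\ge0$.

$(P2)$ If $y\succsim z$, then $y\succsim y+z\succsim z$.

$(P3)$ If $y\asymp z$, then $y\sim z$.

For $(P1)$, let $z\ne0$ and $\alpha=|y|/|y+z|$. By Lemma 1, the lottery of $y+z$ has the same reduction as the mixture of the lotteries of $y$ and $z$ with degrees $\varphi(\alpha)$ and $\varphi(1-\alpha)$. The same holds for $y'$, so $(C3)$ applies. Property $(P2)$ follows from $(P1)$ by replacing one term of $y+z$ with the multiple of the other that has the same mass. Property $(P3)$ follows from property 3 of Lemma 1.

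An *exchange* is a pair $A=(A^+,A^-)$ of weightings with a common mass, denoted by $|A|$. We say that $A$ *outweighs* $B$, written $A\rhd B$, if
$$A^++B^-\succ A^-+B^+ .$$
The next lemma is the key step of the paper.

**Lemma 2** *If $A\rhd B\rhd C$ and $|B|\ge\max(|A|,|C|)$, then $A\rhd C$. Consequently $\rhd$ has no cycle.*

**Proof.** Assume on the contrary that $A^-+C^+\succsim A^++C^-$. Let
$$z_1=A^++B^-+C^-,\qquad z_2=A^-+B^++C^-,\qquad z_3=A^-+B^-+C^+ .$$
By $(P1)$, $z_1\succsim z_2\succsim z_3\succsim z_1$. By $(P2)$, all three are equivalent to $z=z_1+z_2+z_3$. Note that $|z|\le9|B|$.

We claim that if $y\le y'\le z$ coordinatewise and $|y|\ge|B|$, then
$$y'\succ z\Rightarrow y\succ z\qquad\text{and}\qquad y'\prec z\Rightarrow y\prec z. \tag{1}$$
Let $z^\circ=(|y|/|z|)\,z$, so that $z/9\le z^\circ\le z$. Then $y'+y\asymp y'$ and $y'+z^\circ\asymp z$. If $z\succsim y$, then $(P1)$ and $(P3)$ give
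$$z\sim y'+z^\circ\succsim y'+y\sim y'.$$
This proves the first implication, and the second is symmetric.

Since $A\rhd B$, we have $A^++B^-\succ z$ or $A^-+B^+\prec z$. Since $B\rhd C$, we have $B^++C^-\succ z$ or $B^-+C^+\prec z$.

Case 1: $A^++B^-\succ z$ and $B^++C^-\succ z$. By $(P2)$ their sum is strictly preferred to $z$. It lies between $z_1$ and $z$ coordinatewise, so (1) gives $z_1\succ z$.

Case 2: $A^-+B^+\prec z$ and $B^-+C^+\prec z$. In the same way, $z_3\prec z$.

Case 3: $A^++B^-\succ z$ and $B^-+C^+\prec z$. By (1), $B^-\succ z$ and $B^-\prec z$.

Case 4: $A^-+B^+\prec z$ and $B^++C^-\succ z$. By (1), $B^+\prec z$ and $B^+\succ z$.

Each case is contradictory, so $A\rhd C$. Any cycle of length at least two can therefore be shortened by deleting an exchange of greatest mass. As $A\rhd A$ is impossible, there is no cycle. ■

By $(P1)$, replacing a consequence with an equivalent one does not change the class of a weighting. We thus identify equivalent consequences and write $Y=\{x_0\prec x_1\prec\dots\prec x_n\}$. *Step* $j$, for $1\le j\le n$, is the passage from $x_{j-1}$ to $x_j$. For steps $a,b$ and $\rho>0$ in $K$, we write
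$$a\rhd_\rho b\iff x_a+\rho\,x_{b-1}\succ x_{a-1}+\rho\,x_b .$$
In words, one unit of step $a$ outweighs $\rho$ units of step $b$.

**Lemma 3** *If $a_0\rhd_{\rho_1}a_1\rhd_{\rho_2}\cdots\rhd_{\rho_\ell}a_\ell$ with $\ell\ge1$ and $a_\ell=a_0$, then $\rho_1\cdots\rho_\ell$ is infinitesimal.*

**Proof.** We first show that if $A\rhd B$, $B^+\succsim B^-$ and $0<c\le N$ for an integer $N$, then $A\rhd cB$. Otherwise $A^-+cB^+\succsim A^++cB^-$. As $1+c\asymp1$, properties $(P1)$ and $(P3)$ give
$$A^-+B^+\sim A^-+cB^++B^+\succsim A^-+cB^++B^-\succsim A^++cB^-+B^-\sim A^++B^-,$$
which contradicts $A\rhd B$.

Now let $m_0=1$, $m_i=\rho_1\cdots\rho_i$ and $A_i=(m_ix_{a_i},\,m_ix_{a_i-1})$. Then $A_0\rhd A_1\rhd\dots\rhd A_\ell$ and $A_0=A_\ell/m_\ell$. If $m_\ell\ge1/N$, the first part gives $A_{\ell-1}\rhd A_0$, in contradiction with Lemma 2. ■

The last lemma relates arbitrary strict preferences to comparisons between steps. For weightings $p,q$ of mass $1$, let
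$$w_j=\sum_{i\ge j}\bigl(p(x_i)-q(x_i)\bigr),\qquad 1\le j\le n.$$
Step $j$ is a *gain* if $w_j>0$ and a *loss* if $w_j<0$. With $d_j=u(x_j)-u(x_{j-1})$, summation by parts gives
$$\sum_i\bigl(p(x_i)-q(x_i)\bigr)u(x_i)=\sum_jw_jd_j. \tag{2}$$

**Lemma 4** *If $p\succ q$, there is at least one gain. Moreover, for every loss $b$ there is a gain $a$ such that $a\rhd_{|w_b|/w_a}b$.*

**Proof.** We obtain $p$ from $q$ by transfers. A gain $j$ moves mass $w_j$ from $x_{j-1}$ to $x_j$, and a loss $j$ moves mass $|w_j|$ from $x_j$ to $x_{j-1}$.

Perform the gains by increasing index and the losses by decreasing index, with any interleaving of the two sequences. A consequence that both receives and sends mass lies between two gains or between two losses. It therefore receives everything before it sends anything. Since its final mass is nonnegative, the mass to be sent is always available. This remains true if a loss is split into parts, each performed together with a gain.

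By $(P1)$, performing a loss cannot improve the current weighting. Without any gain we would thus have $q\succsim p$. So the number $m$ of gains is positive.

Suppose that the second claim fails for a loss $b$. Then, by $(C1)$ and $(P3)$, every gain $a$ satisfies
$$w_a\,x_{a-1}+\frac{|w_b|}{m}\,x_b\ \succsim\ w_a\,x_a+\frac{|w_b|}{m}\,x_{b-1}.$$
By $(P1)$, performing a gain together with one $m$-th of loss $b$ cannot improve the current weighting. Perform first the losses above $b$, then each gain with its share of $b$, and then the losses below $b$. We get $q\succsim p$, a contradiction. ■

We can now prove the representation theorem.

**Theorem 1** *Let $V$ be a qualitative calculus. There are an ordered field $K_V$ and an encoding $\chi$ with values in $K_V$, both depending only on $V$, with the following property. For any set $X$ and any relation $\succsim$ satisfying $(R)$ and $(C1)$, these statements are equivalent:*

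*(i) $\succsim$ satisfies $(C3)$;*

*(ii) $\succsim$ satisfies $(B3)$, and there is a utility assignment $u$, valued in an ordered field containing $K_V$, such that for all lotteries*
$$\pi\succ\pi'\ \Rightarrow\ EU(\pi)>EU(\pi').$$

*In (ii), equivalent consequences can be given equal utilities.*

**Proof.** (ii) $\Rightarrow$ (i). If $\pi_1\sim\pi_2$, apply $(B3)$. If $\pi_1\succ\pi_2$, then $EU(\pi_1)>EU(\pi_2)$, hence $EU([\lambda/\pi_1,\mu/\pi])\ge EU([\lambda/\pi_2,\mu/\pi])$. The second mixture is therefore not strictly preferred to the first, and $(C1)$ concludes.

(i) $\Rightarrow$ (ii). Axiom $(B3)$ follows from $(C3)$. Call a *requirement* either an inequality $EU(\pi)>EU(\pi')$ with $\pi\succ\pi'$, or an equality $u(x)=u(x')$ with $x\sim x'$.

We first satisfy any finite list of requirements. Apply Lemma 1 to any finite set of degrees in $(0,1)$ that contains those occurring in the list, and let $Y$ be the set of consequences involved. Identifying equivalent consequences takes care of the equalities.

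Build a directed multigraph on the steps as follows. For each listed pair $\pi\succ\pi'$, take $p=P_\pi$ and $q=P_{\pi'}$. For each loss $b$ of this pair, choose a gain $a$ by Lemma 4 and draw an arc from $b$ to $a$ with weight $(n+1)|w_b|/w_a$.

By Lemma 3, the product of the weights along any cycle is less than $1$. We may thus define $d_a$ as the greatest product along a path ending at $a$, the empty path having product $1$. Every arc then satisfies
$$|w_b|\,d_b\le\frac{w_ad_a}{n+1}. \tag{3}$$
Set $u(x_j)=d_1+\dots+d_j$. For a listed pair, let $G>0$ be the greatest value of $w_ad_a$ over its gains. By (2) and (3),
$$EU(\pi)-EU(\pi')\ge G-\frac{n}{n+1}\,G>0. \tag{4}$$

It remains to pass to all requirements. For each finite set $F$ of degrees in $(0,1)$, let $K_F$ and $\chi_F$ be given by Lemma 1. Choose an ultrafilter on these sets that contains $\{F:F\supseteq F_0\}$ for every $F_0$. Let $K_V$ be the ultraproduct of the $K_F$, and let $\chi(\lambda)$ be the class of $(\chi_F(\lambda))_F$, which is defined for almost all $F$. This is an encoding, and it depends only on $V$.

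A finite list of requirements is solvable in $K_F$ for almost all $F$, hence in $K_V$ by Łoś's theorem. By the compactness theorem, all requirements are simultaneously solvable in an ordered field containing $K_V$. ■

Among the complete criteria that satisfy reduction and can be evaluated recursively, those that are dynamically consistent are thus exactly the coarsenings of EU.

**Example 3** *Pessimistic utility refined by optimistic utility (Dubois et al. (2000)) satisfies $(R)$, $(C1)$ and $(B3)$. With $x_0\prec x_1\prec x_2\prec x_3$, it strictly prefers $x_2$ to $[1/x_1,1/x_3]$. This preference is reversed when both lotteries are mixed with $x_0$ with degrees $1$ and $1$. So this criterion violates $(C3)$, and no EU refines it.*

## 5 REAL-VALUED REFINEMENTS

Example 1 shows that real utilities may require a bound on the size of lotteries. Under such a bound, the construction can be made explicit for ordinal possibility theory.

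Let $V=\{0<\lambda_1<\dots<\lambda_k<1\}$ with max and min. For integers $n,s\ge1$, set
$$C=2\cdot4^s,\qquad \varepsilon=\frac1{(n+1)C^2},\qquad D=2ns+1,\qquad \chi(\lambda_i)=\varepsilon^{\,nD^{k-i}}. \tag{5}$$

**Theorem 2** *Let $\succsim$ satisfy $(R)$, $(C1)$ and $(C3)$ on this scale, with $X=\{x_0\prec\dots\prec x_n\}$. There are integers $g_1,\dots,g_n$ such that the encoding (5) and the utilities*
$$u(x_j)=\sum_{i=1}^{j}\varepsilon^{-g_i}$$
*give an EU that refines $\succsim$ on all lotteries with at most $s$ nodes. These integers can be computed in time polynomial in $n$, $k$ and $\log s$, from at most $n^2(2k+1)$ comparisons between lotteries with two branches.*

**Proof.** We use $K$ and $\varphi$ from Example 2. Let $\omega(v)=\sum_iv_iD^{k-i}$. Substituting the real numbers (5) for the $t_i$ turns $t^v$ into $\varepsilon^{n\omega(v)}$. If $v$ is lexicographically positive and all $|v_i|\le2ns$, then $\omega(v)\ge1$.

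For steps $a,b$, let
$$c_{ab}=\min\{\omega(v):\ v\in\{-2s,\dots,2s\}^k,\ a\rhd_{t^v}b\}.$$
The relation $a\rhd_{t^v}b$ means that $[\lambda/x_a,\mu/x_{b-1}]\succ[\lambda/x_{a-1},\mu/x_b]$. Here $(\lambda,\mu)=(1,1)$ if $v=0$. Otherwise $(\lambda,\mu)$ is $(1,\lambda_i)$ or $(\lambda_i,1)$, according to whether the first nonzero coordinate $v_i$ is positive or negative. In each of these $2k+1$ cases, $\omega$ is minimized by taking every coordinate as small as allowed. So $2k+1$ comparisons determine $c_{ab}$.

When the set defining $c_{ab}$ is not empty, draw an arc from $b$ to $a$ of length $1-nc_{ab}$. A simple cycle has at most $n$ arcs. By Lemma 3, the minimizing vectors along it have a lexicographically positive sum, whose coordinates are bounded by $2ns$ in absolute value. Hence the $c_{ab}$ along the cycle add up to at least $1$, and its length is at most $0$. Let $g_a$ be the greatest length of a path ending at $a$. The Bellman–Ford algorithm computes these integers within the stated time, and every arc satisfies
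$$g_a\ge g_b+1-nc_{ab}. \tag{6}$$

Now let $\pi\succ\pi'$ have at most $s$ nodes each. Let $Q_\pi$ be the product, over the inner nodes of $\pi$, of the sums of their encoded degrees, viewed as a polynomial in the $t_i$. It has degree at most $s$ and constant term at least $1$, and its coefficients add up to at most $2^s$. The $Q_\pi P_\pi(x)$ are polynomials with nonnegative integer coefficients, whose sum is $Q_\pi$. Therefore
$$w_j=\frac{f_j}{Q_\pi Q_{\pi'}},$$
where $f_j$ has degree at most $2s$ and integer coefficients whose absolute values add up to at most $C$.

Let $\tilde w_j$ be the real value of $w_j$ under (5). The denominator takes a value in $[1,C/2]$. If $f_j\ne0$, each of its nonleading monomials is at most $\varepsilon$ times the leading one, and $C\varepsilon\le1/2$. So $\tilde w_j$ has the sign of $w_j$, and
$$C^{-1}\varepsilon^{\,n\omega(\operatorname{val}w_j)}\le|\tilde w_j|\le C\,\varepsilon^{\,n\omega(\operatorname{val}w_j)}.$$

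Let $b$ be a loss, $a$ a gain given by Lemma 4, and $v=\operatorname{val}w_b-\operatorname{val}w_a$. Then all $|v_i|\le2s$ and $|w_b|/w_a\asymp t^v$. By $(P3)$, $a\rhd_{t^v}b$, so that $\omega(v)\ge c_{ab}$. With (6),
$$\frac{|\tilde w_b|\,\varepsilon^{-g_b}}{\tilde w_a\,\varepsilon^{-g_a}}\le C^2\varepsilon^{\,n\omega(v)+g_a-g_b}\le C^2\varepsilon=\frac1{n+1}.$$
This is inequality (3), and we conclude as in (4). ■

Consider a possibilistic decision tree with at most $s$ nodes, and replace its degrees and consequences by these probabilities and utilities. Stochastic backward induction then returns a strategy that is optimal for $\succsim$ in every subtree. The probabilities are the same for all criteria, and the utilities depend only on choices between two-branch lotteries. Note that the time bound concerns the exponents $g_j$. Written in full, the numbers in (5) have a length exponential in $k$.

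## 6 LIMITS OF THE REPRESENTATION

One might expect Theorem 1 to hold all the more for calculi closer to probability. It fails for each of them. The counterexample below has the shape of the twisted prism of Schönhardt (1928). It violates a cancellation condition of the kind studied by Kraft et al. (1959).

**Theorem 3** *Let $V$ be a calculus that is not qualitative. On six consequences, there is a criterion satisfying $(R)$, $(C1)$ and $(C3)$ that no EU refines, whatever the ordered field, the encoding and the utility assignment.*

**Proof.** We first map degrees to real numbers. By $(V2)$ there is $\alpha$ with $(1\oplus1)\otimes\alpha=1$, that is, $\alpha\oplus\alpha=1$. Sending $1/2$ to $\alpha$ defines a monotone semiring homomorphism $d\mapsto\hat d$ from the nonnegative dyadic rationals to $V$.

This homomorphism is injective. Indeed, if $d<d'$ had the same image, so would all the numbers $d+j(d'-d)$ with $j\in\mathbb N$, and hence all dyadic rationals above $d$. Two consecutive powers of $2$ would then have the same image, which gives $1=1\oplus1$.

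For $\lambda$ bounded by some $\hat d$, let $\operatorname{st}(\lambda)=\inf\{d:\lambda\le\hat d\}$. This map is monotone and $\operatorname{st}(\hat d)=d$. By $(V1)$, $\lambda$ lies between the images of two dyadic rationals arbitrarily close to $\operatorname{st}(\lambda)$. As both operations are monotone, $\operatorname{st}$ turns $\oplus$ and $\otimes$ into the real sum and product. Thus $p=\operatorname{st}\circ\,r_\pi$ is a real probability distribution, and mixtures of lotteries become ordinary mixtures.

Let $X=\{x_1,x_2,x_3,y_1,y_2,y_3\}$, with indices read modulo $3$. Let
$$m_i(p)=p(x_i)+p(y_i),\qquad e(p)=p(x_1)+p(x_2)+p(x_3),\qquad I(p)=\{i:m_i(p)>0\}.$$
Set $\tau(p)=p(x_i)$ if $I(p)=\{i,i+1\}$, and $\tau(p)=0$ if $I(p)$ has one or three elements. Rank lotteries lexicographically by $(m_1,m_2,m_3,e,\tau)$. Conditions $(R)$ and $(C1)$ clearly hold.

For $(C3)$, let $p\succsim q$ be mixed with a third distribution. We may assume that $p\ne q$ and that their weight in the mixture is positive. The first four coordinates are linear, so a strict preference decided by them is preserved. Otherwise these coordinates agree, and $I(p)=I(q)$. This set has at least two elements, since if it had one, $e(p)=e(q)$ would give $p=q$. If the mixtures use three indices, they are equivalent. If not, they use exactly the two indices of $p$ and $q$, and the difference between their values of $\tau$ is a positive multiple of $\tau(p)-\tau(q)\ge0$.

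Finally, for $i=1,2,3$, the coordinate $\tau$ gives
$$[\alpha/x_i,\ \alpha/y_{i+1}]\succ[\alpha/y_i,\ \alpha/x_{i+1}].$$
Every encoding gives probability $1/2$ to each of these branches. An EU refinement would thus satisfy $u(x_i)+u(y_{i+1})>u(y_i)+u(x_{i+1})$ for all $i$. Adding the three inequalities gives a contradiction. ■

Conditioning cannot be dropped from Theorem 1 either. To see this we use the sequences of degrees of Weng (2005), with repetitions kept. Fix three levels $0<\lambda_1<\lambda_2<\lambda_3<1$. Let $V^{lex}$ consist of a least element $0$ and of the finite nondecreasing sequences of these levels. Sequences are padded with $1$ and compared lexicographically, so that the empty sequence is the greatest element $1$. Operator $\oplus$ is max, and $\otimes$ merges sequences.

This semiring satisfies $(V1)$ and $1\oplus1=1$, and merging with a fixed sequence preserves strict inequalities. It violates $(V2)$, as $(\lambda_1)$ is less than $(\lambda_2)$ without being a multiple of it.

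**Theorem 4** *Over $V^{lex}$, there is a criterion on four consequences satisfying $(R)$, $(C1)$ and $(C3)$ that no EU refines, whatever the ordered field, the encoding and the utility assignment.*

**Proof.** Let $X=\{x_0,x_1,x_2,x_3\}$. A *scenario* is a pair $(\sigma,i)$, where $\sigma$ is a sequence and $i\in\{1,2,3\}$. Its *signature* is $\sigma\otimes(\lambda_i)$. We rank scenarios first by their signatures.

Two distinct scenarios with the same signature have distinct indices $i,j$, and this signature contains both $\lambda_i$ and $\lambda_j$. If it contains all three levels, its scenarios are tied. If it contains only two, it has exactly two scenarios, and index $i+1$ beats index $i$, where $3+1$ is read as $1$. This defines a total preorder, to which we add a least element $\bot$.

A sequence $\sigma'$ acts by $\sigma'(\sigma,i)=(\sigma'\otimes\sigma,i)$ and fixes $\bot$, while $0$ sends everything to $\bot$. This action is monotone. Indeed, strict inequalities between signatures are preserved, ties remain ties, and a preference decided by indices is preserved or becomes a tie.

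Let $U(\pi)$ be the best of the scenarios $(r_\pi(x_i),i)$ with $i\ge1$ and $r_\pi(x_i)\ne0$, or $\bot$ if there is none. Up to ties,
$$U([\sigma/\pi,\sigma'/\pi'])=\max(\sigma U(\pi),\sigma'U(\pi')).$$
Ranking lotteries by $U$ therefore satisfies $(R)$, $(C1)$ and $(C3)$. For $i=1,2,3$ we have $x_i\succ x_0$ and
$$[1/x_0,\ (\lambda_i)/x_{i+1}]\succ[1/x_0,\ (\lambda_{i+1})/x_i].$$

Suppose that an EU refines this criterion. Let $u_i=u(x_i)-u(x_0)>0$, and let $c_i>0$ be the probability of a branch of degree $(\lambda_i)$ in these lotteries. Then $c_iu_{i+1}>c_{i+1}u_i$ for all $i$. Multiplying the three inequalities gives a contradiction. ■

On ordinary possibilistic trees, this criterion refines the optimistic utility that values $x_0$ at $0$ and $x_i$ at $\lambda_i$, since that utility is the first entry of the best signature. Replacing degrees by sequences thus creates dynamically consistent refinements that are not coarsenings of any EU. They disappear when formal quotients of sequences are admitted, because $(V2)$ then holds and Theorem 1 applies.

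## 7 CONCLUSION

We have shown that in a totally ordered calculus with max and conditioning, reduction, completeness and weak independence suffice to make a criterion a nondecreasing function of an EU over an ordered field. The existence of EU refinements for optimistic and pessimistic utilities is one instance of this fact. For finite min-based scales, finitely many consequences and bounded lotteries, a real refinement is obtained from polynomially many simple choices. The result fails in every other totally ordered calculus with conditioning, and it fails for leximin sequences.

We have not shown that the refined utility of Weng (2005) is itself an EU, as Theorem 1 does not cover its lotteries. Theorem 4 shows that, on sequences of degrees, weak independence alone cannot settle such a question. It would be of interest to determine which semirings without conditioning still satisfy Theorem 1, and whether six is the least number of consequences in Theorem 3.

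## References

Ben Amor, N., El Khalfi, Z., Fargier, H., and Sabbadin, R. (2019). Lexicographic refinements in possibilistic decision trees and finite-horizon Markov decision processes. *Fuzzy Sets and Systems*, 366:85–109.

Devillet, J. and Teheux, B. (2018). Associative, idempotent, symmetric, and order-preserving operations on chains. arXiv:1805.11936.

Dubois, D., Godo, L., Prade, H., and Zapico, A. (2000). Advances in qualitative decision theory: refined rankings. In *IBERAMIA-SBIA*.

Dubois, D., Prade, H., and Sabbadin, R. (2001). Decision-theoretic foundations of qualitative possibility theory. *European Journal of Operational Research*, 128.

Fargier, H., Ben Amor, N., and Guezguez, W. (2011). On the complexity of decision making in possibilistic decision trees. In *UAI*. arXiv:1202.3718.

Fargier, H. and Guillaume, R. (2020). Sequential decision making under ordinal uncertainty: a qualitative alternative to the Hurwicz criterion. *International Journal of Approximate Reasoning*, 116.

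Fargier, H. and Sabbadin, R. (2005). Qualitative decision under uncertainty: back to expected utility. *Artificial Intelligence*, 164.

Giang, P. H. and Shenoy, P. P. (2000). A qualitative linear utility theory for Spohn's theory of epistemic beliefs. In *UAI*.

Giang, P. H. and Shenoy, P. P. (2001). A comparison of axiomatic approaches to qualitative decision making using possibility theory. In *UAI*. arXiv:1301.2271.

Goward, R. A. (2005). A simple algorithm for principalization of monomial ideals. *Transactions of the American Mathematical Society*, 357.

Hausner, M. (1954). Multidimensional utilities. In *Decision Processes*. Wiley.

Kraft, C. H., Pratt, J. W., and Seidenberg, A. (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics*, 30.

Lehmann, D. (2001). Expected qualitative utility maximization. *Games and Economic Behavior*, 35.

Schönhardt, E. (1928). Über die Zerlegung von Dreieckspolyedern in Tetraeder. *Mathematische Annalen*, 98.

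Spohn, W. (1988). Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*. Kluwer.

Weng, P. (2005). Qualitative decision making under possibilistic uncertainty: toward more discriminating criteria. In *UAI*. arXiv:1207.1425.

Weng, P. (2006). Axiomatic foundations for a class of generalized expected utility: algebraic expected utility. In *UAI*. arXiv:1206.6867.

Wilson, N. (1995). An order of magnitude calculus. In *UAI*.

Zariski, O. (1940). Local uniformization on algebraic varieties. *Annals of Mathematics*, 41.
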